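\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\csection}[1]{\begin{center}\stepcounter{section}
{\bf\large\arabic{section}. #1}\end{center}}
\newcommand{\csubsection}[1]{\begin{center}\stepcounter{subsection}
{\it\arabic{section}.\arabic{subsection}. #1}\end{center}}
\newcommand{\asub}[1]{\begin{center}{\it #1}\end{center}}
\def\Ht{\widehat\theta}
\def\ols{\widehat\theta_{\rm ols}}
\def\sxx{\widehat\Sigma_{xx}}
\def\sxy{\widehat\Sigma_{xy}}
\def\mL{\mathcal L}
\def\re{\operatorname{Re}}

\begin{document}

\begin{center}
{\bf\Large A Fourth-Root Limit for Constant-Coefficient\\[4pt]
Fixed Mini-Batch Methods in Linear Regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
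\end{center}

\begin{abstract}
Fixed mini-batch gradient descent (FMGD) cycles through $M$ fixed blocks of the
sample. With a constant learning rate it converges linearly, but its limit has a
larger variance than the least squares estimator. We determine how far momentum
and stored gradients can improve this trade-off. We consider all linear methods
that have constant scalar coefficients and evaluate one mini-batch gradient per
step. The model is a linear regression of fixed dimension with large
mini-batches. The eigenvalues of the predictor covariance lie in an interval
whose end points have ratio $\kappa$. Among the methods whose iterates have an
efficient limit, we find the best worst-case convergence factor exactly, for
every $M$ and $\kappa$, and give an algorithm that attains it. For large
$\kappa$, the number of epochs needed to divide the numerical error by $e$ is of
order $\kappa^{1/2}/M+\kappa^{1/4}$. The gain from using more mini-batches
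therefore stops at $M\approx\kappa^{1/4}$. The fourth root persists when the
variance of the iterate may be inflated by any fixed factor, and we find its
sharp constant as $\kappa\to\infty$. Reaching it requires storing a number of
vectors of order at least $\kappa^{1/4}$. Finally, we treat other periodic
visiting orders, and finite mini-batches with nearly equal Hessians.
\end{abstract}

\csection{INTRODUCTION}

A dataset that is too large for memory is often cut once into $M$ blocks, which
are then read from disk in the same order in every epoch. Taking one gradient
step per block gives the fixed mini-batch gradient descent (FMGD) algorithm.
Qi, Wang and Wang (2023) analyzed it as a linear dynamic system. For linear
regression with a constant learning rate $\alpha$, they showed that the iterates
converge linearly to a periodic stable solution. Its asymptotic covariance is
proportional to
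\begin{equation}\label{qww}
\Sigma^{-1}+\frac{\alpha^2(M^2-1)}{12}\,\Sigma+o(\alpha^2),
\end{equation}
where $\Sigma$ is the covariance of the predictors. The first term is that of
the ordinary least squares (OLS) estimator. The second is the price of using
mini-batches.

To see what this price means for computation, let $\kappa$ be the condition
number of $\Sigma$. Let $\tau$ be the number of epochs needed to divide the
numerical error by $e$. If the variance may exceed that of OLS by a small
fraction $\epsilon$, then (\ref{qww}) leads to
$\tau\approx\kappa/\sqrt{12\epsilon}$ for large $M$. Qi et al.\ (2023) respond
by letting the learning rate decrease, which gives up their linear convergence
guarantee. They name variants such as momentum as a topic for further study. We
ask how well any such variant can do while its coefficients stay constant.

Several members of this class have been studied. Gao et al.\ (2021) extended the
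stable solution theory to heavy-ball momentum, and found that efficiency still
requires $\alpha\to0$. Methods that store past gradients converge to the whole
sample estimator itself. Examples are the incremental aggregated gradient method
(IAG; Blatt et al., 2007; G\"urb\"uzbalaban et al., 2017; Zhu et al., 2026),
cyclic SAGA (Park and Ryu, 2020) and DIAG (Mokhtari et al., 2018). Their
guarantees, which allow the blocks to be very different, give $\tau$ of order
$\kappa$ at best.

The known lower bounds are of two types. First, deterministic finite-sum methods
need $\tau$ of order $\sqrt\kappa$ in the worst case (Woodworth and Srebro,
2016). The hard examples have blocks with very different Hessians. They do not
cover large random mini-batches, whose Hessians all approach $\Sigma$. Second,
the classical bound for quadratics gives $\tau$ of order at least
$\sqrt\kappa/M$ (Arjevani et al., 2016; Ugrinovskii et al., 2023; Wu et al.,
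2024). This bound does cover our setting, but it ignores statistical efficiency
and vanishes as $M$ grows. Trade-offs between speed and noise are also known
when the gradient errors are independent over time (Van Scoy and Lessard, 2021;
Mohammadi et al., 2022). With fixed mini-batches the errors are periodic
instead.

Our starting point comes from robust control. Tannenbaum (1980) solved the gain
margin problem by analytic interpolation. Ugrinovskii et al.\ (2023) and Wu et
al.\ (2024) used his solution to prove the optimality of the heavy-ball method
of Polyak (1964). The conformal map in Lemma \ref{lem1} is taken from this work,
and Lemma \ref{lem2} is its standard inverse. Van Scoy and Bianchin (2025)
obtained rate limits for tracking a moving minimizer, which prescribes poles of
the algorithm on the unit circle. We show that statistical efficiency prescribes
zeros, one at each nontrivial $M$-th root of unity. As $M$ grows these zeros
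crowd around the point $1$, and this produces a new exponent.

We make three contributions for linear methods with constant scalar coefficients
and one gradient per step, in the limit of large mini-batches. First, we find
the optimal convergence factor of an efficient method, together with an
algorithm that attains it. The optimal $\tau$ is of order
$\sqrt\kappa/M+\kappa^{1/4}$. Second, we allow the variance of the iterate to be
inflated by a fixed factor $V_0$. The best $\tau$ over all $M$ is then
asymptotic to $\sqrt{A(V_0)}\,\kappa^{1/4}$, where $A(1)=1/12$ and $A(V_0)$ is
of order $1/V_0$. Third, we show that a method with $d$ stored vectors and
bounded inflation needs $\tau$ of order at least $\sqrt\kappa/d$. To our
knowledge, these lower bounds and the $\kappa^{1/4}$ algorithm are new. Section
2 describes the class and the algorithm. Section 3 states the results, Section 4
evaluates them numerically, and Section 5 concludes. All proofs are in the
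Appendix.

\csection{METHODS WITH CONSTANT COEFFICIENTS}

\csubsection{The Regression Model}

Let $Y_i=X_i^\top\theta+\varepsilon_i$ for $1\le i\le N$, with independent and
identically distributed observations and $X_i\in\mathbb R^p$. The noise is
independent of $X_i$, with mean $0$ and variance $\sigma^2>0$. The eigenvalues
of $\Sigma=E(X_iX_i^\top)$ lie in a known interval $[\mu,L]$ with $\mu>0$. Write
\[
\kappa=\frac L\mu>1,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\eta=\frac4{(\sqrt L+\sqrt\mu)^2}.
\]
The sample is divided, independently of the data, into $M\ge2$ mini-batches of
size $n=N/M$. Let $\sxx^{(m)}$ and $\sxy^{(m)}$ be the averages of
$X_iX_i^\top$ and $X_iY_i$ over the $m$-th mini-batch. Its least squares loss
has gradient $\nabla\mL_n^{(m)}(\vartheta)=\sxx^{(m)}\vartheta-\sxy^{(m)}$.
Statistical limits are taken as $n\to\infty$, with $p$, $M$ and the method
fixed. Limits in $\kappa$ and $M$ are taken afterwards.

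\csubsection{The Class of Algorithms}

Step $k$ uses the mini-batch $m_k\equiv k\pmod M$ and computes
$g_k=\nabla\mL_n^{(m_k)}(\Ht_k)$. A \emph{constant-coefficient method of order
$d$} is a recursion
\begin{equation}\label{rec}
\Ht_k+\sum_{i=1}^da_i\Ht_{k-i}+\sum_{i=1}^db_i\,g_{k-i}=0 .
\end{equation}
The real numbers $a_i$ and $b_i$ may depend on $(M,\mu,L)$, but not on $k$ or on
the data. Define $a(u)=1+\sum_ia_iu^i$ and $b(u)=\sum_ib_iu^i$. Reading $u$ as
the backshift operator, (\ref{rec}) is $a(u)\Ht+b(u)g=0$. We require $a(1)=0$,
so that a point at which all gradients vanish is a fixed point.

By the Cayley--Hamilton theorem, (\ref{rec}) covers any algorithm that stores
$d$ vectors, updates them linearly with constant scalar coefficients, and
evaluates the gradient at a fixed linear combination of them. A common factor of
$a$ and $b$ can be cancelled without changing the iterates started from zero.
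Table 1 lists some examples, with $S(u)=1+u+\cdots+u^{M-1}$.

\begin{table}[h]
\centering
\caption{Some constant-coefficient methods.}
\begin{tabular}{lll}
\toprule
Method & $a(u)$ & $b(u)$\\
\midrule
FMGD & $1-u$ & $\alpha u$\\
Heavy ball & $(1-u)(1-\gamma u)$ & $\alpha u$\\
Nesterov & $(1-u)(1-\gamma u)$ & $\alpha u(1+\gamma-\gamma u)$\\
IAG & $1-u$ & $\alpha uS(u)/M$\\
Cyclic SAGA & $1-u$ & $\alpha u\{1-u^M+uS(u)/M\}$\\
DIAG & $1-uS(u)/M$ & $\alpha uS(u)/M$\\
\bottomrule
\end{tabular}
\end{table}

We measure the speed of a method by
\[
\rho=\max\big\{1/|u|:\ a(u)+\lambda b(u)=0\text{ for some }
\lambda\in[\mu,L]\big\},\qquad \tau=\frac1{M\log(1/\rho)} .
\]
The method is \emph{convergent} if $\rho<1$. For a convergent method, put
$\omega=e^{2\pi i/M}$ and
\[
T_\lambda(u)=\frac{\lambda b(u)}{a(u)+\lambda b(u)},\qquad
v(\lambda)=\sum_{j=0}^{M-1}|T_\lambda(\omega^j)|^2,\qquad
V=\max_{\mu\le\lambda\le L}v(\lambda).
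\]
Since $T_\lambda(1)=1$, we have $V\ge1$. Proposition \ref{p1} will show that
$\rho$ is the worst-case convergence factor per step and that $V$ is the
worst-case variance inflation.

\csubsection{A Filtered Heavy-Ball Algorithm}

Let $\rho_*=\rho_*(M,\kappa)$ be the unique root in $(0,1)$ of
\begin{equation}\label{root}
\frac{M\rho^M(1-\rho^2)}{1-\rho^{2M}}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{equation}
For a sequence $x$, define the filtered sequence $y=Gx$ by
\[
y_k=\frac{S(\rho_*^2)}{M}\sum_{i=1}^Mx_{k-i}-\sum_{i=1}^{M-1}\rho_*^{2i}\,y_{k-i}.
\]
This filter preserves constants and removes every other component of period $M$.
Delay-line filters of this kind are familiar from repetitive control (Hara et
al., 1988). The \emph{filtered heavy-ball} (FHB) algorithm is
\begin{equation}\label{fhb}
\widetilde\theta=G\Ht,\qquad
\Ht=G\big\{(1+q^2)\Ht-q^2\widetilde\theta-\eta g\big\}.
\end{equation}
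If $G$ is replaced by a one-step delay, (\ref{fhb}) becomes Polyak's method.
Eliminating $\widetilde\theta$ shows that FHB has the form (\ref{rec}) with
$d=2M$. It stores $O(M)$ vectors. With running sums, a step costs one mini-batch
gradient and $O(p)$ further operations.

\csubsection{What the Class Leaves Out}

Our lower bounds do not cover decreasing learning rates, adaptive or
preconditioned steps, or random visiting orders. They also do not cover
double-loop methods such as SVRG, or methods that evaluate two gradients on each
visit. Moreover, $V$ refers to a single iterate, as in Qi et al.\ (2023). The
average of the stable solution over one epoch is asymptotically efficient for
every convergent method; see Appendix A.1. However, Proposition \ref{p2} shows
that no rule based on the stable solution can always recover $\ols$ itself
unless $V=1$.

\csection{THEORETICAL PROPERTIES}

\csubsection{The Stable Solution and Its Efficiency}

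We first carry the stable solution theory of Qi et al.\ (2023) and Gao et al.\
(2021) over to the whole class.

\begin{prop}\label{p1}
Consider a convergent method and let $n\to\infty$. (1) With probability tending
to one, (\ref{rec}) has a unique $M$-periodic solution
$(\Ht^{(1)},\dots,\Ht^{(M)})$, and the iterates converge to it from any initial
values. (2) The spectral radius of the one-epoch transition matrix converges in
probability to a limit that is at most $\rho^M=e^{-1/\tau}$. Equality holds for
$\Sigma=\lambda I$ with some $\lambda\in[\mu,L]$. (3) For every $m$,
\[
\sqrt N\big(\Ht^{(m)}-\theta\big)\to_dN\big(0,\ \sigma^2\Sigma^{-1}v(\Sigma)\big).
\]
\end{prop}

\noindent The proof is in Appendix A.1. For FMGD, the identity
$\sum_{j=1}^{M-1}|1-\omega^j|^{-2}=(M^2-1)/12$ turns part (3) into (\ref{qww}).
We call a convergent method \emph{efficient} if $V=1$. The next result
identifies these methods.

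\begin{prop}\label{p2}
For a convergent method, the following are equivalent: (1) $V=1$; (2)
$b(\omega^j)=0$ for $1\le j\le M-1$; (3) the constant sequence $\ols$ solves
(\ref{rec}) for every dataset on which $\ols$ is unique. If they fail, there are
two datasets with $p=1$ that have the same stable solution and the same
gradients along it, but different OLS estimators. All $\sxx^{(m)}$ in these
datasets can be taken arbitrarily close to $\mu$.
\end{prop}

\noindent The proof is in Appendix A.2. Asymptotic efficiency and exact
convergence to $\ols$ are thus the same requirement. The last three methods in
Table 1 meet it whenever they converge. The first three never do.

\csubsection{The Optimal Convergence Rate}

We now give the main result. For $y\ge0$, define
\[
f_M(y)=\frac y{4M}+\sqrt{\frac{y^2}{16M^2}+\frac{M^2-1}{12M^2}\,y}.
\]

\begin{theorem}\label{t1}{\sc (Optimal Rate)}
Let $M\ge2$ and $\kappa>1$. Every efficient constant-coefficient method, of any
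order, has $\rho\ge\rho_*$. The FHB algorithm is efficient and has
$\rho=\rho_*$. The corresponding number of epochs
$\tau_*=1/\{M\log(1/\rho_*)\}$ satisfies
\[
f_M(\sqrt\kappa-1)\le\tau_*\le f_M(\sqrt\kappa).
\]
\end{theorem}

\noindent Appendix A.4 contains the proof. For large $\kappa$, the theorem shows
two regimes. If $M/\kappa^{1/4}\to0$, then $\tau_*\sim\sqrt\kappa/(2M)$. This is
the speed of the best method with no efficiency requirement, so efficiency is
asymptotically free. If $M/\kappa^{1/4}\to\infty$, then
$\tau_*\sim\kappa^{1/4}/\sqrt{12}$, and further mini-batches bring no gain.

The second regime separates fixed from random orders. With independently sampled
mini-batches, SAGA needs $O(1+\kappa/M)$ epochs to divide its error by $e$
(Defazio et al., 2014). This is bounded once $M\ge\kappa$. In the cyclic order,
SAGA and every other efficient method of the form (\ref{rec}) need at least a
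constant multiple of $\kappa^{1/4}$ epochs for every $M$. This holds even though
the mini-batch Hessians agree in the limit.

\csubsection{Variance Inflation and Memory}

One might hope to escape Theorem \ref{t1} by accepting some loss of efficiency.
For $V_0\ge1$, let $\tau(M,\kappa,V_0)$ be the infimum of $\tau$ over all
convergent constant-coefficient methods with $V\le V_0$. Define
\begin{equation}\label{AV}
A(V_0)=\inf\bigg\{\frac1{2\pi^2}\sum_{j\ge1}\frac{\psi_j}{j^2}:\
0\le\psi_j\le1,\ \ 2\sum_{j\ge1}(1-\psi_j^2)^2\le V_0-1\bigg\}.
\end{equation}

\begin{theorem}\label{t2}{\sc (Speed and Variance)}
(1) For all $M\ge2$, $\kappa>1$ and $V_0\ge1$,
\[
\tau(M,\kappa,V_0)\ge\max\bigg[\frac{\sqrt\kappa-1}{2M},\ \
\kappa^{1/4}\Big\{A(V_0)-\frac1{\pi^2(M-1)}\Big\}_+^{1/2}-\frac1{\sqrt3}\bigg].
\]
(2) Fix $V_0$ and let $\kappa\to\infty$. If $M/\kappa^{1/4}\to\infty$, then
$\tau(M,\kappa,V_0)/\kappa^{1/4}\to\sqrt{A(V_0)}$. The ratio
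$\inf_M\tau(M,\kappa,V_0)/\kappa^{1/4}$ has the same limit.
(3) We have $A(1)=1/12$ and $1/(16\pi^2V_0)\le A(V_0)\le3/(\pi^2V_0)$.
\end{theorem}

\noindent Appendix A.5 contains the proof. Accepting an inflation $V_0$ saves
only a factor of order $\sqrt{V_0}$, and the exponent $1/4$ is unchanged. In the
other direction, the cost stays bounded as $V_0$ decreases to $1$. For FMGD it
diverges like $(V_0-1)^{-1/2}$.

The FHB algorithm stores many more vectors than ordinary momentum. The next
theorem shows that its speed requires this.

\begin{theorem}\label{t3}{\sc (Memory)}
Let $\kappa\ge32$ and $M\ge2$. A convergent constant-coefficient method of order
$d$ with variance inflation $V$ satisfies
\[
\tau\ge\frac{\sqrt\kappa}{50\,(d+2V)}.
\]
\end{theorem}

\noindent Appendix A.6 contains the proof. Suppose that $V$ is bounded. Then the
heavy-ball and Nesterov methods need $\tau$ of order at least $\sqrt\kappa$ for
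every $M$, which is no better than their full-batch versions. A method with
$\tau=O(\kappa^{1/4})$ must have $d$ of order at least $\kappa^{1/4}$. The
dependence on $d$ is sharp up to a constant. Indeed, for $M\le\kappa^{1/4}$ the
FHB algorithm has $d=2M$, $V=1$ and
$\tau\le f_M(\sqrt\kappa)\le2\sqrt\kappa/d$.

\csubsection{Two Extensions}

Fixed mini-batches can also be visited in other orders, for example forwards and
then backwards. The definition of $\rho$ does not involve the order. For
recursions of the form (\ref{rec}), no periodic order improves on the cyclic
one.

\begin{theorem}\label{t4}{\sc (Periodic Orders)}
Let $(m_k)$ be any periodic sequence in which each mini-batch has frequency
$1/M$. Suppose that a convergent method (\ref{rec}), run in this order, has the
constant solution $\ols$ for every dataset on which $\ols$ is unique. Then
$\rho\ge\rho_*(M,\kappa)$.
\end{theorem}

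\noindent Appendix A.7 contains the proof. We next return to the cyclic order
and ask how large the mini-batches must be. The answer holds for any loss whose
mini-batch Hessians are close to one matrix.

\begin{theorem}\label{t5}{\sc (Finite Mini-Batches)}
Let the data be fixed and let $\kappa\ge2$. Assume that the losses
$\mL_n^{(m)}$ are twice continuously differentiable. Assume that, for some
symmetric $\Sigma$ with eigenvalues in $[\mu,L]$,
\begin{equation}\label{sim}
\big\|\Sigma^{-1/2}\,\nabla^2\mL_n^{(m)}(\vartheta)\,\Sigma^{-1/2}-I\big\|
\le\frac1{6\sqrt\kappa}\quad\text{for all $m$ and $\vartheta$.}
\end{equation}
Let $\Ht$ minimize $\sum_m\mL_n^{(m)}$. Then the FHB algorithm tuned to the
interval $[\mu,2L]$ satisfies $\|\Ht_k-\Ht\|\le C\rho_*(M,2\kappa)^{k/2}$ from
any initial values, where $C$ does not depend on $k$.
\end{theorem}

\noindent Appendix A.8 contains the proof. The number of epochs is thus at most
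$2f_M(\sqrt{2\kappa})$, which has the order in Theorem \ref{t1}. For least
squares with a sub-Gaussian vector $\Sigma^{-1/2}X_i$, condition (\ref{sim})
holds with probability at least $1-\delta$ once
$n\ge C'\kappa\{p+\log(2M/\delta)\}$. Here $C'$ depends only on the sub-Gaussian
norm. This follows from the usual bound for sample covariance matrices
(Vershynin, 2018, Theorem 4.6.1) and a union bound over $m$.

\csection{NUMERICAL ILLUSTRATION}

Table 2 evaluates the formulas above; it is not a simulation. The two bounds in
Theorem \ref{t1} agree to the digits shown. We compare $\tau_*$ with
$1/\{M\log(1/q)\}$, the best value when efficiency is not required. The two are
close until $M$ nears $\kappa^{1/4}$, after which $\tau_*$ levels off. For
reference, the full-batch heavy-ball method needs $50$ and $5000$ epochs in the
two cases.

\begin{table}[h]
\centering
\caption{Optimal number of epochs per factor $e$ of numerical error.}
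\begin{tabular}{llrrrr}
\toprule
 & & $M=2$ & $M=10$ & $M=100$ & $M=1000$\\
\midrule
$\kappa=10^4$ & Efficient & 25 & 6.3 & 3.1 & 2.9\\
 & Unrestricted & 25 & 5.0 & 0.5 & 0.05\\
$\kappa=10^8$ & Efficient & 2500 & 502 & 63 & 31\\
 & Unrestricted & 2500 & 500 & 50 & 5\\
\bottomrule
\end{tabular}
\end{table}

\csection{CONCLUDING REMARKS}

For constant-coefficient methods on large fixed mini-batches, the trade-off
found by Qi et al.\ (2023) can be improved a great deal, but only to a definite
point. The variance inflation can be removed entirely. The number of epochs can
be reduced from order $\kappa$ to order $\kappa^{1/4}$, and no further.

Two questions remain. First, $\tau$ is an asymptotic rate, and we have not
optimized the transient constant $C$ in Theorem \ref{t5}. Second, we do not
claim that condition (\ref{sim}) is necessary. It would be useful to know the
optimal rate as a function of the difference between the mini-batch Hessians.

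\begin{center}{\bf\large APPENDIX}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Throughout, we write $r=1/\tau$, so that $\rho=e^{-r/M}$. The Poisson kernel is
$K_s(\zeta)=(1-s^2)/|\zeta-s|^2=\sum_{l\in\mathbb Z}s^{|l|}\zeta^l$ for
$|\zeta|=1$ and $0<s<1$. Its series gives
\begin{equation}\label{alias}
\sum_{j=0}^{M-1}K_s(\zeta\omega^j)=MK_{s^M}(\zeta^M).
\end{equation}

\asub{A.1. Proof of Proposition \ref{p1}}

Stack the last $d$ iterates into one vector. An epoch acts on it by an affine
map, whose linear part is a polynomial in the matrices $\sxx^{(m)}$. These
converge in probability to $\Sigma$. When they all equal $\Sigma$, the linear
part is the $M$-th power of a block companion matrix. The nonzero eigenvalues of
that matrix are the reciprocals of the roots of $a+\lambda b$, where $\lambda$
runs over the eigenvalues of $\Sigma$. Continuity of the spectral radius gives
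part (2). An affine map with spectral radius below one has a unique fixed point,
which attracts every orbit. This gives part (1).

Let $e$ stack the errors $\Ht^{(m)}-\theta$, and let $\xi$ stack the mini-batch
averages of $X_i\varepsilon_i$. Let $U$ be the cyclic shift of the $M$ blocks,
and let $\widehat D$ be block diagonal with blocks $\sxx^{(m)}$. Since
$a(1)=0$,
\[
\{a(U)+b(U)\widehat D\}\,e=b(U)\xi .
\]
We have $\widehat D\to_pI_M\otimes\Sigma$ and
$\sqrt n\,\xi\to_dN(0,\sigma^2I_M\otimes\Sigma)$. The limit of the matrix on the
left has eigenvalues $a(\omega^j)+\lambda b(\omega^j)\ne0$. Along an eigenvector
of $\Sigma$ with eigenvalue $\lambda$, the limit of $\sqrt n\,e$ is therefore
$\sigma\lambda^{-1/2}T_\lambda(U)Z$ with $Z\sim N(0,I_M)$. Orthogonal
eigenvectors give independent limits. Each row of the circulant matrix
$T_\lambda(U)$ has squared norm $v(\lambda)/M$. Since $N=Mn$, part (3) follows.
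Each column sums to $T_\lambda(1)=1$, so the average over $m$ has the asymptotic
covariance of OLS. \qed

\asub{A.2. Proof of Proposition \ref{p2}}

Statements (1) and (2) are equivalent by the definition of $V$. The backshift
multiplies the sequence $\omega^{-jk}$ by $\omega^j$. The gradients at $\ols$
form an $M$-periodic sequence with sum zero over a period. They are thus a
combination of these sequences with $1\le j\le M-1$. Hence (2) implies (3).

Suppose that $b(\omega^j)\ne0$ for some $1\le j\le M-1$. Put
\[
x_k=\re\,\omega^{-jk},\qquad g_k=-\re\{\omega^{-jk}a(\omega^j)/b(\omega^j)\}.
\]
Then $a(u)x+b(u)g=0$, and both sequences sum to zero over a period. Given
$H_m>0$, choose data with $\sxx^{(m)}=H_m$ and $\sxy^{(m)}=H_mx_m-g_m$. Then $x$
is a periodic solution with gradients $g$. If all $H_m$ are close to $\mu$, it
is the unique stable solution, by Appendix A.1. It is not constant, so (3)
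fails. Finally, $\ols=\sum_mH_mx_m/\sum_mH_m$. This is zero for $H_m=\mu$, and
positive for $H_m=\mu+\epsilon x_m$ with small $\epsilon>0$. \qed

\asub{A.3. Two Lemmas}

\begin{lemma}\label{lem1}
For a convergent method, the principal square root
$\Psi=\{(a+\mu b)/(a+Lb)\}^{1/2}$ is analytic and has positive real part on
$|u|<1/\rho$. It satisfies $\Psi(0)=1$, $\Psi(1)=\kappa^{-1/2}$ and
$\Psi^2=1-(1-1/\kappa)T_L$. If $b$ vanishes on a set $Z$ of points of the unit
circle, then
\begin{equation}\label{schwarz}
q\le\rho\prod_{\zeta\in Z}\Big|\frac{\rho(1-\zeta)}{1-\rho^2\zeta}\Big|.
\end{equation}
In particular, $\rho\ge q$ and $\tau\ge(\sqrt\kappa-1)/(2M)$.
\end{lemma}

\begin{proof}
The polynomial $a+Lb$ has no zero in the disc $|u|<1/\rho$. Suppose that the
ratio equals $-t\le0$ at a point of the disc. Then $a+\lambda b$ vanishes there
for $\lambda=(\mu+tL)/(1+t)\in[\mu,L]$, contrary to the definition of $\rho$.
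This proves the first claim. The identities follow from $b(0)=0$, $a(1)=0$ and
$b(1)\ne0$.

Put $F=(1-\Psi)/(1+\Psi)$. The function $w\mapsto F(w/\rho)$ maps the unit disc
into itself. It vanishes at $0$ and on $\rho Z$, and it equals $q$ at $w=\rho$.
By Schwarz's lemma, its modulus is at most that of the Blaschke product with
these zeros. This gives (\ref{schwarz}). For the last claim, take $Z$ empty and
use $\log(1/q)\le1/q-1=2/(\sqrt\kappa-1)$.
\end{proof}

We write $h=\re\Psi$. By the Herglotz representation, there is a positive
measure $\nu$ on the unit circle such that
\begin{equation}\label{herg}
h(u)=\int\frac{1-\rho^2|u|^2}{|\zeta-\rho u|^2}\,d\nu(\zeta),\qquad|u|<1/\rho .
\end{equation}

\begin{lemma}\label{lem2}
Let $0<\rho<1$. Let $B$ be a finite Blaschke product with real coefficients,
$B(0)=0$ and $B(\rho)=q$. Write $F(u)=B(\rho u)=P(u)/Q(u)$, where $Q(0)=1$ and
$Q$ has no zero in $|u|\le1/\rho$. Then
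\[
a=(Q-P/q)(Q-qP),\qquad b=\eta PQ/q
\]
define a constant-coefficient method with convergence factor exactly $\rho$. For
this method, $\Psi=(1-F)/(1+F)$.
\end{lemma}

\begin{proof}
Clearly $a(0)=1$ and $b(0)=a(1)=0$. We have $\eta\mu=(1-q)^2$ and
$\eta L=(1+q)^2$. Each $\lambda\in[\mu,L]$ thus satisfies
$\eta\lambda=1+q^2-2q\cos\phi$ for some $\phi\in[0,\pi]$. Then
\begin{equation}\label{char}
a+\lambda b=Q^2(1-e^{i\phi}F)(1-e^{-i\phi}F).
\end{equation}
There is no root in $|u|<1/\rho$, where $|F|<1$. There is a root on
$|u|=1/\rho$, where $F$ takes every value of modulus one. Taking $\phi=0$ and
$\phi=\pi$ gives the formula for $\Psi$.
\end{proof}

\asub{A.4. Proof of Theorem \ref{t1}}

Let $\Gamma(\rho)=M\rho^M/S(\rho^2)$, which is the left side of (\ref{root}).
Euler's product for $\sinh$ gives
\begin{equation}\label{euler}
\frac1{\Gamma(\rho)}=e^{r/M}\frac{\sinh r}{M\sinh(r/M)}
=e^{r/M}\prod_{k\ge1,\ M\nmid k}\Big(1+\frac{r^2}{\pi^2k^2}\Big).
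\end{equation}
Hence $\Gamma$ increases strictly from $0$ to $1$ on $(0,1)$, and $\rho_*$ is
well defined. For an efficient method, Proposition \ref{p2} allows
$Z=\{\omega,\dots,\omega^{M-1}\}$ in (\ref{schwarz}). Since
$\prod_{j=1}^{M-1}(1-\omega^ju)=S(u)$, the right side equals $\Gamma(\rho)$.
Thus $\rho\ge\rho_*$.

For the converse, define
\[
\beta_{s,j}(u)=\frac{s-\rho\omega^{-j}u}{1-s\rho\omega^{-j}u},\qquad
F_0(u)=\rho u\prod_{j=1}^{M-1}\beta_{\rho,j}(u)=\frac{\rho^MuS(u)}{S(\rho^2u)} .
\]
For $0<s<1$, each $\beta_{s,j}$ is a Blaschke factor in the variable $\rho u$.
We have $F_0(1)=\Gamma(\rho)$, so Lemma \ref{lem2} applies with $\rho=\rho_*$.
It gives a method of order $2M$ with factor $\rho_*$. This method is efficient
because $S$ divides $b$. The filter of Section 2.3 is $G=F_0/q$, and
(\ref{fhb}) reads $(1-G)(1-q^2G)\Ht+\eta Gg=0$. Multiplying by $Q^2$ shows that
the method is FHB.

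Finally, take $r=1/\tau_*$ and put $x=r/M+(1-M^{-2})r^2/6$. Since
$\sum_{M\nmid k}(\pi k)^{-2}=(1-M^{-2})/6$, equation (\ref{euler}) gives
$1+x\le1/q\le e^x$. Also $\log(1/q)\ge2/\sqrt\kappa$. Hence
$2/\sqrt\kappa\le x\le2/(\sqrt\kappa-1)$. Solving the quadratic equation for $r$
gives $\tau_*=f_M(2/x)$, and $f_M$ is increasing. \qed

\asub{A.5. Proof of Theorem \ref{t2}}

{\sc Step 1 (A weighted inequality).} We show that every convergent method
satisfies
\begin{equation}\label{key}
\frac1{M^2}\sum_{j=1}^{M-1}\frac{h(\omega^j)}{|1-\omega^j|^2}
\le\kappa^{-1/2}\big(\tau+3^{-1/2}\big)^2 .
\end{equation}
Fix $|\zeta|=1$. The triangle inequality gives
\[
\frac{|\zeta-\rho|}{|1-\omega^j|\,|\zeta-\rho\omega^j|}
\le\frac1{|1-\omega^j|}+\frac\rho{|\zeta-\rho\omega^j|}.
\]
The squares of the first terms on the right sum to $(M^2-1)/12$. For the second
terms, use (\ref{alias}) and $\coth x\le1/x+x/3$ to get
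\[
\sum_{j=0}^{M-1}\frac{\rho^2}{|\zeta-\rho\omega^j|^2}
\le\frac{M\coth(r/2)}{e^{2r/M}-1}\le\frac{M^2\coth(r/2)}{2r}
\le M^2\Big(\tau^2+\frac1{12}\Big).
\]
By Minkowski's inequality,
\[
\sum_{j=1}^{M-1}\frac1{|1-\omega^j|^2\,|\zeta-\rho\omega^j|^2}
\le\frac{M^2(\tau+3^{-1/2})^2}{|\zeta-\rho|^2}.
\]
Integrate against $(1-\rho^2)\,d\nu$. By (\ref{herg}) and $h(1)=\kappa^{-1/2}$,
this proves (\ref{key}).

{\sc Step 2 (Part (1)).} The first bound is in Lemma \ref{lem1}. For the second,
assume $V\le V_0$ and let $J=\lfloor(M-1)/2\rfloor$. Set
$\psi_j=\{1-|T_L(\omega^j)|\}_+^{1/2}$ for $j\le J$, and $\psi_j=1$ for $j>J$.
For $j\le J$ we have $1-\psi_j^2\le|T_L(\omega^j)|=|T_L(\omega^{-j})|$. The
sequence is therefore feasible in (\ref{AV}). Since
$h^2\ge\re\Psi^2\ge1-|T_L|$, we also have $h(\omega^{\pm j})\ge\psi_j$ for
$j\le J$. As $M|1-\omega^j|\le2\pi j$, the left side of (\ref{key}) is at least
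\[
\frac1{2\pi^2}\sum_{j\le J}\frac{\psi_j}{j^2}
\ge A(V_0)-\frac1{2\pi^2(J+1/2)}\ge A(V_0)-\frac1{\pi^2(M-1)} .
\]
This proves part (1). Use its first bound for $M\le\kappa^{1/8}$ and its second
bound otherwise. We obtain
$\liminf_{\kappa\to\infty}\inf_M\tau(M,\kappa,V_0)/\kappa^{1/4}\ge\sqrt{A(V_0)}$.

{\sc Step 3 (A matching method).} It remains to prove the upper bound in part
(2) when $M/\kappa^{1/4}\to\infty$. For $V_0=1$ it follows from Theorem
\ref{t1}, so let $V_0>1$. Take a nearly optimal sequence in (\ref{AV}). Replace
$\psi_j$ by $\psi_j+\epsilon(1-\psi_j)$, and then set $\psi_j=1$ beyond a large
fixed index $J$. The new sequence has $\psi_j\in(0,1]$ and satisfies the
constraint strictly. Its objective value $A_\psi$ is as close to $A(V_0)$ as we
wish.

Let $r=c\kappa^{-1/4}$, with $c$ in a compact subset of $(0,\infty)$, and let
$\rho=e^{-r/M}$. Then $r\to0$ and $r/M=o(r^2)$. The estimates below are uniform
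in $c$. Put $s_j=s_{M-j}=\rho^{\psi_j}$ for $j\le J$, and $s_j=\rho$ for the
other indices. Define
\[
F(u)=\rho u\prod_{j=1}^{M-1}\beta_{s_j,j}(u).
\]
This is a real Blaschke product in $\rho u$, and $F(1)>0$. For $j\le J$, the
factors $j$ and $M-j$ together contribute to $F(1)$ the amount
\[
|\beta_{s_j,j}(1)|^2
=\frac{\sin^2(\pi j/M)+\sinh^2\{(1-\psi_j)r/(2M)\}}
{\sin^2(\pi j/M)+\sinh^2\{(1+\psi_j)r/(2M)\}}
=\exp\Big\{-\frac{\psi_jr^2}{\pi^2j^2}+o(r^2)\Big\}.
\]
By (\ref{euler}), $-\log F_0(1)=r^2/6+o(r^2)$. Comparing $F$ with $F_0$ gives
\[
-\log F(1)=r^2\Big\{\frac16-\sum_{j\le J}\frac{1-\psi_j}{\pi^2j^2}\Big\}+o(r^2)
=2A_\psi r^2+o(r^2).
\]
Since $\log(1/q)\sim2\kappa^{-1/2}$, continuity in $c$ lets us choose
$c\to A_\psi^{-1/2}$ so that $F(1)=q$. Lemma \ref{lem2} then gives a method with
$\tau\sim\sqrt{A_\psi}\,\kappa^{1/4}$.

{\sc Step 4 (Its variance).} For $J<l<M-J$ we have $F(\omega^l)=0$, and so
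$T_\lambda(\omega^l)=0$. Fix $1\le l\le J$. For $\rho\le s<1$ and
$j\not\equiv l\pmod M$,
\[
\beta_{s,j}(\omega^l)-1=\frac{(s-1)(1+\rho\omega^{l-j})}{1-s\rho\omega^{l-j}}=O(r),
\]
because $1-s\le r/M$ and the denominator has modulus at least $4\rho/M$. We may
thus replace $s_j$ by $\rho$ in at most $2J$ factors to get
\[
\rho\omega^l\prod_{j\ne l}\beta_{s_j,j}(\omega^l)
=\{1+O(r)\}\,\frac{\omega^lF_0(1)}{\beta_{\rho,0}(\omega^l)}\to1 .
\]
The remaining factor is $\beta_{s_l,l}(\omega^l)=(s_l-\rho)/(1-s_l\rho)$, which
tends to $(1-\psi_l)/(1+\psi_l)$. Hence $\Psi(\omega^l)\to\psi_l>0$. The
definition of $\Psi$ gives
\[
T_\lambda=\frac{\lambda(1-\Psi^2)}{\lambda-\mu+(L-\lambda)\Psi^2}.
\]
For large $\kappa$ we have $\re\Psi^2(\omega^l)\ge1/\kappa$. The denominator at
$\omega^l$ then has real part at least $\lambda(1-1/\kappa)$. It follows that
$\limsup\max_\lambda|T_\lambda(\omega^l)|\le1-\psi_l^2$. By conjugation the same
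holds at $\omega^{-l}$. Thus
$\limsup V\le1+2\sum_l(1-\psi_l^2)^2<V_0$, which proves part (2).

{\sc Step 5 (Part (3)).} For $V_0=1$ only $\psi_j\equiv1$ is feasible, so
$A(1)=1/12$. For the upper bound, take $\psi_j=0$ for
$j\le J=\lfloor(V_0-1)/2\rfloor$ and $\psi_j=1$ otherwise. Then
$\sum_{j>J}j^{-2}\le1/(J+1/2)\le6/V_0$. For the lower bound, take
$J=\lceil2V_0\rceil\in[2,3V_0]$. Any feasible sequence has
$\psi_j\ge1-(1-\psi_j^2)$ and $\sum_j(1-\psi_j^2)^2\le J/4$. By the
Cauchy--Schwarz inequality,
\[
\sum_{j>J}\frac{\psi_j}{j^2}\ge\frac1{J+1}-\Big(\frac J4\cdot\frac1{3J^3}\Big)^{1/2}
\ge\frac1J\Big(\frac23-\frac1{\sqrt{12}}\Big)\ge\frac1{8V_0}.
\]
This completes the proof. \qed

\asub{A.6. Proof of Theorem \ref{t3}}

Let $E$ be the part of the unit circle on which $\re T_L>1/2$, or equivalently
$|Lb|^2-|a|^2>0$. This trigonometric polynomial has degree at most $d$ and is
positive at $u=1$. So $E$ is the whole circle or a union of at most $2d$ open
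arcs. It contains at most $4V$ of the $M$-th roots of unity, since each one
contributes more than $1/4$ to $v(L)$. An open arc that contains $k$ of these
roots covers a fraction at most $(k+1)/M$ of the circle. Hence $E$ covers a
fraction at most $\ell=2(d+2V)/M$.

If $\ell\ge1/2$, then $M\le4(d+2V)$, and the claim follows from
$\tau\ge(\sqrt\kappa-1)/(2M)$. Assume $\ell<1/2$ and put
$t=(1-\rho)/(1+\rho)=\tanh\{r/(2M)\}$. On the circle outside $E$ we have
$h^2\ge\re\Psi^2\ge1/2$. The kernel $K_\rho(e^{ix})$ decreases in $|x|$ on
$[-\pi,\pi]$, so Poisson's formula on the unit disc gives
\[
h(\rho)\ge\frac1{\sqrt2}\int_{\pi\ell<|x|\le\pi}K_\rho(e^{ix})\frac{dx}{2\pi}
=\frac{\sqrt2}\pi\arctan\{t\cot(\pi\ell/2)\}.
\]
The ratio $K_{\rho^2}(\zeta)/K_\rho(\zeta)$ is largest at $\zeta=-1$, where it
equals $(1+\rho)^2/(1+\rho^2)\le2$. By (\ref{herg}),
$h(\rho)\le2h(1)=2\kappa^{-1/2}$. Since $\kappa\ge32$ and $\tan x\le4x/\pi$ on
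$[0,\pi/4]$, we obtain
\[
t\le\tan(\pi\ell/2)\,\tan\big(\pi\sqrt{2/\kappa}\big)\le8\sqrt2\,\ell\,\kappa^{-1/2}.
\]
Also $\rho\ge q$ gives $t^2\le1/\kappa\le1/32$. Therefore
$r\le2Mt/(1-t^2)\le47(d+2V)/\sqrt\kappa$. \qed

\asub{A.7. Proof of Theorem \ref{t4}}

Let $R$ be the period, and let $x_k$ be the indicator of $m_k=1$. Write
$x_k=\sum_\zeta c_\zeta\zeta^{-k}$, a sum over the $R$-th roots of unity. Then
$c_1=1/M$ and $|c_\zeta|\le1/M$. Choose data with $p=1$ whose gradient at $\ols$
is $1-1/M$ on the first mini-batch and $-1/M$ on the others. The assumption
shows that $b$ vanishes on $Z=\{\zeta\ne1:c_\zeta\ne0\}$.

We compare $Z$ with the $M$-th roots of unity by the classical convexity
argument for equal spacing (Hubbard, 1978). Let $(k_i)_{i\in\mathbb Z}$ be the
successive times at which $x_k=1$. The average of $k_{i+j}-k_i$ over $i$ is
$Mj$. For $0<s<1$, Parseval's identity and Jensen's inequality give
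\begin{align*}
\sum_{\zeta\in Z\cup\{1\}}K_s(\zeta)&\ge M^2\sum_\zeta|c_\zeta|^2K_s(\zeta)
=M^2\sum_{l\in\mathbb Z}s^{|l|}\operatorname{ave}_k(x_kx_{k+l})\\
&=M\sum_{j\in\mathbb Z}\operatorname{ave}_i\,s^{|k_{i+j}-k_i|}
\ge M\sum_{j\in\mathbb Z}s^{M|j|}=\sum_{j=0}^{M-1}K_s(\omega^j).
\end{align*}
Cancel $K_s(1)$ from both sides. For $\zeta=e^{2ix}\ne1$ and $y=\log(1/\rho)$,
\begin{equation}\label{phi}
\varphi(x):=-\log\Big|\frac{\rho(1-\zeta)}{1-\rho^2\zeta}\Big|^2
=\log\Big(1+\frac{\sinh^2y}{\sin^2x}\Big)=2\int_0^yK_{e^{-2t}}(\zeta)\,dt .
\end{equation}
Integrating the previous inequality shows that the right side of
(\ref{schwarz}) is at most its value for
$\{\omega,\dots,\omega^{M-1}\}$, which is $\Gamma(\rho)$. Hence
$q\le\Gamma(\rho)$ and $\rho\ge\rho_*$. \qed

\asub{A.8. Proof of Theorem \ref{t5}}

In this proof, $q$, $\eta$, $\rho=\rho_*$ and $F=F_0$ refer to the interval
$[\mu,2L]$. In particular $q\ge1/3$.

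{\sc Step 1.} We show that $|F|\le q$ on the unit circle. With $\varphi$ from
(\ref{phi}),
\[
-\log|F(e^{2ix})|^2=2y+\sum_{j=1}^{M-1}\varphi(x-\pi j/M).
\]
The function $\varphi$ decreases with the distance from $x$ to $\pi\mathbb Z$.
It is convex on $(0,\pi)$, since
$\varphi''(x)=2\csc^2x-2\re\csc^2(x+iy)\ge0$. The sum omits one of $M$ equally
spaced points modulo $\pi$. Shifting $x$ by a multiple of $\pi/M$ changes only
which point is omitted. The sum is smallest when the omitted point is nearest to
$\pi\mathbb Z$, so we may assume $|x|\le\pi/(2M)$. There the sum is even and
convex, and its minimum is at $x=0$. Hence $|F|\le F(1)=q$. Since $|F|=1$ on
$|u|=1/\rho$, the three circles theorem gives $|F|\le\sqrt q$ on
$|u|=\rho^{-1/2}$.

{\sc Step 2.} An eigenvalue $\lambda$ of $\Sigma$ lies in the lower half of
$[\mu,2L]$, so $\phi\le\pi/2$ in (\ref{char}). Thus
$\eta\lambda=(1-q)^2+2q(1-\cos\phi)\le(1-q)^2+2q\sin\phi$. On
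$|u|=\rho^{-1/2}$, both numbers $|1-e^{\pm i\phi}F|$ are at least $1-\sqrt q$,
and their sum is at least $2\sin\phi$. Therefore, on this circle,
\[
|T_\lambda|=\frac{\eta\lambda|F|/q}{|1-e^{i\phi}F|\,|1-e^{-i\phi}F|}
\le\frac{(1+\sqrt q)^2}{\sqrt q}+\frac{2\sqrt q}{1-\sqrt q}
\le4.31+2\sqrt{2\kappa}\le5.9\sqrt\kappa .
\]

{\sc Step 3.} The mini-batch gradients at $\Ht$ sum to zero. As in Appendix A.2,
the constant sequence $\Ht$ therefore solves (\ref{rec}). Put
$e_k=\Sigma^{1/2}(\Ht_k-\Ht)$. Averaging the Hessian along the segment from
$\Ht$ to $\Ht_k$ gives
\[
\Sigma^{1/2}\{g_k-\nabla\mL_n^{(m_k)}(\Ht)\}=\Sigma(e_k+z_k),\qquad
\|z_k\|\le\|e_k\|/(6\sqrt\kappa).
\]
Hence $\{a(u)+b(u)\Sigma\}e=-b(u)\Sigma z$ for all large $k$. Set $z_k=0$ for
$k\le0$, and let $T_\Sigma$ act as $T_\lambda$ on each eigenspace of $\Sigma$.
Then $e^0=e+T_\Sigma(u)z$ eventually solves the homogeneous recursion. So
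$\|e^0_k\|=O(\tilde\rho^{\,k})$ for every $\tilde\rho>\rho$.

Define $\|x\|_{(K)}^2=\sum_{k=1}^K\rho^{-k}\|x_k\|^2$. The filter $T_\Sigma$ is
causal. By Parseval's identity and Step 2, its norm for $\|\cdot\|_{(K)}$ is at
most $5.9\sqrt\kappa$. It follows that
$\|e\|_{(K)}\le\|e^0\|_{(K)}+(5.9/6)\|e\|_{(K)}$. Since $\|e^0\|_{(K)}$ is
bounded in $K$, so is $\|e\|_{(K)}$. This gives $\|e_k\|=O(\rho^{k/2})$. \qed

\begin{center}{\bf\large REFERENCES}\end{center}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arjevani, Y., Shalev-Shwartz, S., and Shamir, O. (2016), ``On lower and
upper bounds in smooth and strongly convex optimization,'' \emph{Journal of
Machine Learning Research}, 17.
\item Blatt, D., Hero, A. O., and Gauchman, H. (2007), ``A convergent
incremental gradient method with a constant step size,'' \emph{SIAM Journal on
Optimization}, 18.
\item Defazio, A., Bach, F., and Lacoste-Julien, S. (2014), ``SAGA: A fast
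incremental gradient method with support for non-strongly convex composite
objectives,'' \emph{Advances in Neural Information Processing Systems}, 27.
\item Gao, Y., Zhu, X., Qi, H., Li, G., Zhang, R., and Wang, H. (2021), ``An
asymptotic analysis of minibatch-based momentum methods for linear regression
models,'' arXiv:2111.01507.
\item G\"urb\"uzbalaban, M., Ozdaglar, A., and Parrilo, P. (2017), ``On the
convergence rate of incremental aggregated gradient algorithms,'' \emph{SIAM
Journal on Optimization}, 27.
\item Hara, S., Yamamoto, Y., Omata, T., and Nakano, M. (1988), ``Repetitive
control system: A new type servo system for periodic exogenous signals,''
\emph{IEEE Transactions on Automatic Control}, 33.
\item Hubbard, J. (1978), ``Generalized Wigner lattices in one dimension and
some applications to tetracyanoquinodimethane (TCNQ) salts,'' \emph{Physical
Review B}, 17.
\item Mohammadi, H., Razaviyayn, M., and Jovanovi\'c, M. R. (2022), ``Tradeoffs
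between convergence rate and noise amplification for momentum-based accelerated
optimization algorithms,'' arXiv:2209.11920.
\item Mokhtari, A., G\"urb\"uzbalaban, M., and Ribeiro, A. (2018), ``Surpassing
gradient descent provably: A cyclic incremental method with linear convergence
rate,'' \emph{SIAM Journal on Optimization}, 28.
\item Park, Y., and Ryu, E. K. (2020), ``Linear convergence of cyclic SAGA,''
\emph{Optimization Letters}, 14.
\item Polyak, B. T. (1964), ``Some methods of speeding up the convergence of
iteration methods,'' \emph{USSR Computational Mathematics and Mathematical
Physics}, 4.
\item Qi, H., Wang, F., and Wang, H. (2023), ``Statistical analysis of fixed
mini-batch gradient descent estimator,'' arXiv:2304.06564.
\item Tannenbaum, A. (1980), ``Feedback stabilization of linear dynamical plants
with uncertainty in the gain factor,'' \emph{International Journal of Control},
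32.
\item Ugrinovskii, V., Petersen, I. R., and Shames, I. (2023), ``A robust
control approach to asymptotic optimality of the heavy ball method for
optimization of quadratic functions,'' arXiv:2305.06593.
\item Van Scoy, B., and Bianchin, G. (2025), ``Temporal variabilities limit
convergence rates in gradient-based online optimization,'' arXiv:2510.12512.
\item Van Scoy, B., and Lessard, L. (2021), ``The speed-robustness trade-off for
first-order methods with additive gradient noise,'' arXiv:2109.05059.
\item Vershynin, R. (2018), \emph{High-Dimensional Probability}, Cambridge
University Press.
\item Woodworth, B., and Srebro, N. (2016), ``Tight complexity bounds for
optimizing composite objectives,'' \emph{Advances in Neural Information
Processing Systems}, 29.
\item Wu, W., Chen, J., Jovanovi\'c, M. R., and Georgiou, T. T. (2024),
``Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm,''
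arXiv:2409.19882.
\item Zhu, F., Heath, R. W., and Mitra, A. (2026), ``A short and unified
convergence analysis of the SAG, SAGA, and IAG algorithms,'' arXiv:2602.05304.
\end{list}}

\end{document}
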